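# THE SAMPLE SIZE NEEDED TO ESTIMATE THE ENTROPY OF A HIGH-DIMENSIONAL DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $p$-variate density with $\int|x|^2f\,d\mu\le p$ and Fisher information at most $\kappa^2p$, where $\kappa>1$ is fixed. For $p\to\infty$ and sample size $n=e^{\rho p+o(p)}$, the limit of the minimax risk per coordinate is found exactly. This is done for the entropy and for the relative entropy measure of dependence under absolute error, and for $f$ itself under Kullback–Leibler loss. No shape or dependence structure is assumed. If the two bounds hold at typical points and not only on average, the limit for the entropy is $\frac12(\log\kappa-\rho)_+$, so that $n=\kappa^p$ is a sharp threshold. The resubstitution estimator with a non-random probability kernel fails at every exponential sample size. The upper bounds come from a covering theorem in which the deficit in Stam's inequality bounds the number of simple pieces of a density. The estimators use exhaustive search.

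*Key words and phrases:* Entropy, multivariate density, curse of dimensionality, Fisher information, minimax risk.

## 1. Introduction

The subject of this paper is the number of observations needed to estimate the entropy $H(f)=-\int f\log f\,d\mu$ of a $p$-variate density $f$, where $\mu$ is Lebesgue measure and $p$ is large. Also considered is the measure of dependence $\sum_jH(f_j)-H(f)$, where the $f_j$ are the univariate marginals. Joe (1989), motivated by this measure, analysed kernel estimators of $H(f)$. He confined his recommendations to $p\le4$, found that the required sample size rises steeply with $p$, and suggested that other density estimates might do better. Here the unavoidable rate of growth is determined. Both functionals are typically of order $p$, so errors are measured per coordinate.

For fixed $p$, rates and efficient estimators are given by Birgé and Massart (1995), Laurent (1996), Berrett *et al.* (2019) and Han *et al.* (2020), with constants depending on $p$. For growing $p$, Eldan (2011) shows that polynomially many points do not determine the volume of a convex body. The closest work is Goldfeld *et al.* (2020), on the entropy of a normal convolution. They obtain upper and lower bounds on the sample size that are exponential in $p$, with different bases. We know of no earlier result giving the base, or the limiting risk, for a class defined only by moments and smoothness.

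Suppose that $\int|x|^2f\,d\mu\le p$ and that the Fisher information $J(f)$ is at most $\kappa^2p$, with $\kappa>1$ fixed. Let $p\to\infty$ and $p^{-1}\log n\to\rho\in(0,\infty)$. Let $t_\rho>1$ solve $\log t+1/t-1=\rho$, and put

$$\Psi(\kappa,\rho)=\begin{cases}(\kappa-1)/t_\rho,&1\le\kappa\le t_\rho,\\ \log\kappa-\rho,&\kappa\ge t_\rho.\end{cases}\tag{1.1}$$

The minimax absolute error for either functional is shown to be $\frac12\Psi(\kappa,\rho)p+o(p)$. The minimax Kullback–Leibler risk for $f$ is $\Psi(\kappa,\rho)p+o(p)$.

If the two bounds also hold at typical points (Assumption C below), then $\Psi$ is replaced by $(\log\kappa-\rho)_+$. In that case $\kappa^p$ observations give a vanishing error per coordinate, and no smaller base does. For a density whose logarithm and score length are concentrated, it is enough that $\rho$ exceed the limit superior of $\Delta(f)/p$, where

$$\Delta(f)=H(f)-\frac p2\log\frac{2\pi ep}{J(f)}\tag{1.2}$$

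is the deficit in Stam's inequality.

The main step is Theorem 2.1. Roughly, it says that the typical set of such a density can be covered, with little waste of volume, by $e^{\Delta(f)+o(p)}$ sets from one fixed dictionary. Each set is named by subexponentially many bits. Related decompositions are due to Austin (2018), whose pieces are concentrated measures, and to Eldan *et al.* (2020), who approximate measures of small logarithmic Sobolev deficit by normal mixtures.

Several known ideas are used in the proofs:

- the regularization of Lasry and Lions (1986);
- the fact that a diffusion becomes nearly stationary in Fisher information long before it mixes (see Balasubramanian *et al.* (2022));
- Hermite truncation of Lipschitz functions, which Bizeul and Klartag (2025) apply to regression;
- matching of collision counts, as for discrete distributions in Raskhodnikova *et al.* (2009) and Wu and Yang (2016).

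Section 2 contains the assumptions, the estimators and the covering theorem. The density is treated in Section 3. The two functionals and the comparison with the kernel method are in Section 4.

## 2. Estimation based on a dictionary of sets

Let $X_1,\ldots,X_n$ be independent copies of a vector $X$ with density $f$, and let $J(f)=4\int|\nabla\sqrt f|^2d\mu$. The following assumptions are used, with $\kappa>1$ fixed.

**A.** $E|X|^2\le p$.

**B.** $\sqrt f$ is weakly differentiable and $J(f)\le\kappa^2p$.

**C.** $E(|X|-\sqrt p)_+^2\le\sqrt p$ and $E(|\nabla\log f(X)|-\kappa\sqrt p)_+^2\le\sqrt p$.

**D.** $p\to\infty$, and $n=n_p$ satisfies $p^{-1}\log n\to\rho\in(0,\infty)$.

Assumption D is in force throughout. Let $\mathcal F_p$ be the class of densities satisfying A and B, and let $\mathcal G_p$ be the subclass also satisfying C. Given A and B, Assumption C holds whenever $|X|$ and $|\nabla\log f(X)|$ have variances at most $\sqrt p$.

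A law and its density are given the same symbol. Write $D(\nu\|q)=\int\nu\log(\nu/q)\,d\mu$, and let $W$ be the quadratic Wasserstein distance. Let $\gamma_s$ be the $N(0,sI_p)$ density, and let $Z,Z_1,Z_2,\ldots$ be standard normal vectors independent of everything else.

The estimators depend on a small $s>0$ and on a finite family $\mathcal Q$ of positive functions with integral at most one. Put $Y_i=X_i+\sqrt sZ_i$, let $\hat q$ maximize $\sum_i\log q(Y_i)$ over $\mathcal Q$, and set

$$\hat H=-n^{-1}\sum_{i=1}^n\log\hat q(Y_i),\qquad \hat f=\hat q*\gamma_s\Big/\int\hat q\,d\mu.\tag{2.1}$$

Averaging over the $Z_i$ removes the randomization without increasing the risks. The family $\mathcal Q$ is constructed in Lemma 2.2.

Some standard facts are needed. Put $v(\ell)=(2\pi ep/\ell^2)^{p/2}$. For densities with finite second moments,

$$H(\nu)\ge\log v\big(J(\nu)^{1/2}\big),\qquad H(\nu')\le H(\nu)+J(\nu)^{1/2}W(\nu,\nu').\tag{2.2}$$

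These are Stam's inequality (see Dembo *et al.* (1991)) and the HWI inequality for Lebesgue measure (Otto and Villani (2000)). For a mixture,

$$0\le H\Big(\sum w_i\nu_i\Big)-\sum w_iH(\nu_i)\le-\sum w_i\log w_i.\tag{2.3}$$

Jensen's inequality and the convexity of $D$ give

$$-\log(q*\gamma_s)(x)\le-E\log q(x+\sqrt sZ),\qquad D(\nu*\gamma_s\|\nu'*\gamma_s)\le\frac{W(\nu,\nu')^2}{2s}.\tag{2.4}$$

Let $Y=X+\sqrt sZ$ have density $g=e^{-u}$. Then $\nabla^2u\le I_p/s$. If $J(f)<\infty$, then also

$$\nabla u(Y)=s^{-1/2}E[Z\mid Y]=-E[\nabla\log f(X)\mid Y],\qquad 0\le H(g)-H(f)\le sJ(f)/2,\tag{2.5}$$

where the last bound comes from de Bruijn's identity.

Finally, let $\phi$ have a Lipschitz gradient and $\int e^{-\phi}d\mu<\infty$. Let $\nu_t$ be the law of the solution of $dV_t=-\nabla\phi(V_t)dt+\sqrt2\,dB_t$, where $B$ is a Brownian motion and $\nu_0$ has finite entropy and second moment. With $\mathcal E(\nu)=\int\phi\,d\nu-H(\nu)$,

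$$\frac{W(\nu_0,\nu_T)^2}{T}\le\int_0^T\!\!\int|\nabla\log\nu_t+\nabla\phi|^2d\nu_t\,dt=\mathcal E(\nu_0)-\mathcal E(\nu_T);\tag{2.6}$$

see Ambrosio *et al.* (2008, Chapter 11).

The first lemma says that such diffusions, started near a point, produce few essentially different laws.

**LEMMA 2.1.** *Fix $\Lambda\ge1$ and $\delta\in(0,1)$. Consider the laws of all $V_t$, $0\le t\le\Lambda$, where $dV_t=b(V_t)dt+\sqrt2\,dB_t$, $V_0=x+\delta Z$, the map $b$ is $\Lambda$-Lipschitz, and $|x|,|b(x)|\le\Lambda\sqrt p$. There is $K=K(\Lambda,\delta)$ such that, for large $p$, these laws have a $\delta\sqrt p$-net in $W$ with at most $\exp(p^K)$ members.*

**PROOF.** Let $\bar V$ be the Euler approximation to $V_t$ with $N$ equal steps. By Gronwall's inequality, $E|\bar V|^2\le Cp$ and $E|V_t-\bar V|^2\le Cp/N$, with $C$ depending only on $\Lambda$.

Now $\bar V=F(G)$, where $G$ is standard normal in $(N+1)p$ dimensions and $F$ has Lipschitz constant at most $L=e^{\Lambda^2}(1+2\Lambda)^{1/2}$. If a coordinate of $F$ has orthonormal Hermite coefficients $c_\alpha$, then $\sum|\alpha|c_\alpha^2\le L^2$. So deleting the terms of degree above $j$ changes $F(G)$ by at most $L^2p/j$ in mean square.

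Choose $N$ and $j$, independently of $p$, so that each of these two errors is at most $\delta^2p/9$. The truncated maps lie in a ball of radius $(Cp)^{1/2}$ in a fixed Hilbert space of dimension at most $p^{j+2}$. This ball has a $\delta\sqrt p/3$-net with at most $\exp(p^{j+3})$ members, and their laws form the required net. □

**THEOREM 2.1.** *Fix $s,\varepsilon\in(0,1]$ and $R\ge1$. There are $\delta>0$, $K<\infty$ and, for each large $p$, a family $\mathcal S$ of at most $\exp(p^K)$ Borel sets with the following property.*

*Let $e^{-u}$ be any density with $u$ twice continuously differentiable and $\nabla^2u\le I_p/s$. Let $|a|\le Rp$ and $\sqrt p/R\le\ell\le R\sqrt p$. Then*

$$A_0=\{x:\ |x|\le R\sqrt p,\ u(x)\le a,\ |\nabla u(x)|\le\ell\}$$

*is covered, apart from a set of volume at most $e^{a-\delta p}$, by at most $e^{a+\varepsilon p}/v(\ell)$ members of $\mathcal S$, whose volumes sum to at most $e^{a+\varepsilon p}$.*

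**PROOF.** It is enough to show that for every Borel set $A\subset A_0$ with $\mu(A)\ge e^{a-\delta p}$, some $S\in\mathcal S$ satisfies

$$\mu(S\cap A)\ge e^{-\varepsilon p}\max\{\mu(S),v(\ell)\}.\tag{2.7}$$

Indeed, apply this repeatedly to the part of $A_0$ not yet covered. The successive sets $S\cap A$ are disjoint, and $\mu(A_0)\le e^a$. This bounds both the number of steps and the total volume.

By passing to a subset, assume that $A$ is compact and $\mu(A)\ge e^{a-2\delta p}$. Below, $\delta\le1/2$ is small and $C$ denotes constants depending only on $s$ and $R$. The symbol $\eta$ denotes quantities that depend only on $s,R,\delta$ and tend to zero with $\delta$.

*Step 1: a potential with Lipschitz gradient.* Let $d(x)$ be the distance from $x$ to $A$. Define

$$\chi(r)=\ell(r^2+\delta^2p)^{1/2}+\frac{r^2}{2s},\qquad m=\frac{\ell}{\delta\sqrt p}+\frac1s,$$

$$\psi=\chi\circ d,\qquad\phi(x)=\max_y\{\psi(y)-m|x-y|^2\}.$$

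Note that $1/(R\delta)\le m\le R/\delta+1/s$. Each function $x\mapsto\chi(|x-z|)$ has Hessian at most $mI_p$, and $\psi$ is their minimum over $z\in A$. Hence $\psi(y)-m|y|^2/2$ is concave, and

$$\psi(y)-m|x-y|^2-m|x|^2=\Big\{\psi(y)-\frac m2|y|^2\Big\}-\frac m2|2x-y|^2$$

is jointly concave. So $\phi-m|x|^2$ is concave. Since $\phi+m|x|^2$ is convex, $\nabla\phi$ exists and is $2m$-Lipschitz.

Put $\Gamma=\ell+d(x)/s$. The bound $\psi(y)\le\psi(x)+\Gamma|y-x|+|y-x|^2/(2s)$ gives $\psi\le\phi\le\psi+\Gamma^2/(2m)$.

Let $y$ attain the maximum defining $\phi(x)$, and let $r=|y-x|$. Then $|\nabla\phi(x)|=2mr$. Moving $y$ towards $x$ shows that $2mr\le\chi'(d(y))\le\Gamma+r/s$. Therefore

$$0\le\phi\le C(\delta p+\sqrt p\,d+d^2),\qquad|\nabla\phi|\le(1+C\delta)(\ell+d/s).\tag{2.8}$$

Expanding $u$ at a nearest point of $A$ gives $u\le a+\ell d+d^2/(2s)\le a+\phi$. Since $H(\nu)\le\int u\,d\nu$, every density $\nu$ with finite second moment satisfies

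$$\mathcal E(\nu)\ge-a.\tag{2.9}$$

*Step 2: the diffusion stays near the uniform law on $A$.* Let $U$ be uniform on $A$. Run the diffusion with potential $\phi$ from $V_0=U+\delta Z$ up to time $T=\delta^{-1/2}$.

By (2.8), $E\phi(V_0)\le C\delta p$. Also $H(V_0)\ge H(U)\ge a-2\delta p$. Thus $\mathcal E(\nu_0)+a\le C\delta p$. By (2.6) and (2.9), for each $t\le T$ there is a vector $U'$, uniform on $A$, with

$$E|V_t-U'|^2\le C\delta^{1/2}p.\tag{2.10}$$

Take $U'$ conditionally independent of $U$ given $V_t$. As $d(V_t)\le|V_t-U'|$, (2.8) and (2.9) give

$$E|\nabla\phi(V_t)|^2\le(1+\eta)\ell^2,\qquad H(V_t)\le a+E\phi(V_t)\le H(U')+\eta p.\tag{2.11}$$

*Step 3: given its starting point, the diffusion spreads out.* Let $\nu_{x,t}$ be the law of $V_t$ given $U=x$. At time zero it is normal, so $\mathcal E(\nu_{x,0})+a\le Cp\log(1/\delta)$. Apply (2.6) and (2.9) for each $x$, and average. There is a time $t\le T$, fixed from now on, at which

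$$E\int|\nabla\log\nu_{U,t}+\nabla\phi|^2d\nu_{U,t}\le C\delta^{1/2}\log(1/\delta)\,p.$$

By (2.11) and the triangle inequality, $EJ(\nu_{U,t})\le(1+\eta)\ell^2$. Stam's and Jensen's inequalities then give $H(V_t\mid U)\ge\log v(\ell)-\eta p$.

The data processing inequality gives $H(U')-H(U'\mid U)\le H(V_t)-H(V_t\mid U)$. Together with (2.11), this yields

$$H(U'\mid U)\ge H(V_t\mid U)-\eta p,\qquad H(U'\mid U)\ge\log v(\ell)-\eta p.\tag{2.12}$$

*Step 4: replacement by a member of a fixed list.* Lemma 2.1 applies to all $\nu_{x,t}$, $x\in A$, with $\Lambda$ depending only on $s,R,\delta$. Let $\mathcal N$ be the resulting net, and let $\nu_x^*\in\mathcal N$ be nearest to $\nu_{x,t}$. Put $\beta=\delta^{1/4}$ and $k_x=\nu_x^**\gamma_{2\beta}$. Let $\nu_x'$ be the law of $U'$ given $U=x$. By (2.4) and (2.2),

$$\begin{aligned}-\int\log k_x\,d\nu_x'&\le H(\nu_x'*\gamma_\beta)+\frac{W(\nu_x',\nu_x^*)^2}{2\beta}\\&\le H(\nu_{x,t})+J(\nu_{x,t})^{1/2}\big\{W(\nu_{x,t},\nu_x')+\sqrt{\beta p}\big\}+\frac{W(\nu_{x,t},\nu_x')^2+\delta^2p}{\beta}.\end{aligned}$$

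Average over $x$, and use (2.10), the Cauchy–Schwarz inequality and (2.12). The result is

$$E\,D(\nu_U'\|k_U)\le\eta p.\tag{2.13}$$

*Step 5: choice of a set.* Let $\mathcal S$ consist of the sets $\{k\ge e^{-j}\}$, where $k=\nu*\gamma_{2\beta}$, $\nu\in\mathcal N$, and $j$ is an integer with $|j|\le p^2$. This family does not depend on $u,a,\ell$ or $A$, and it has the stated size after $K$ is increased by one. The set with index $j$ has volume at most $e^j$.

Suppose that (2.7) fails for every $S\in\mathcal S$. Put $j_0=\lceil\log v(\ell)-\varepsilon p/2\rceil$. Then $\mu(A\cap\{k\ge e^{-j}\})<e^{j-\varepsilon p/2}$ for $j_0\le j\le p^2$. Summing over levels gives, for large $p$,

$$\int_{A\cap\{k<e^{-j_0}\}}k\,d\mu\le2p^2e^{1-\varepsilon p/2}+e^{a-p^2}\le e^{-\varepsilon p/4}.$$

Any event $F$ satisfies $\nu(F)\log\{1/k(F)\}\le D(\nu\|k)+\log2$. So by (2.13),

$$w:=P\{k_U(U')<e^{-j_0}\}\le\frac{4(\eta p+\log2)}{\varepsilon p}.$$

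Given $U$, the vector $U'$ lies in a set of volume at most $e^a$ on this event, and in a set of volume at most $e^{j_0}$ off it. Hence

$$H(U'\mid U)\le\log2+wa+(1-w)j_0\le\log v(\ell)-\varepsilon p/2+Cwp+2.$$

This contradicts (2.12) if $\delta$ is small enough in terms of $s,R,\varepsilon$, and $p$ is large. □

The family $\mathcal Q$ can now be constructed. Return to $g=e^{-u}=f*\gamma_s$, and define

$$\Delta_s(y)=u(y)-\log v(|\nabla u(y)|),\qquad\xi(y)=p^{-1}(1+|y|^2)^{1/2}|\nabla u(y)|.$$

The function $\Delta_s$ is a pointwise version of (1.2).

**LEMMA 2.2.** *Fix $0<s\le\min(1,\rho)$. For large $p$ there is a finite family $\mathcal Q$ of positive functions with integral at most one such that, for every $f$ satisfying* A,

$$E\max_{q\in\mathcal Q}\Big|n^{-1}\sum_i\log q(Y_i)-E\log q(Y)\Big|\le1,\tag{2.14}$$

$$\min_{q\in\mathcal Q}D(g\|q)\le p\,E\big[(\log\xi(Y)-\rho)_+1\{\Delta_s(Y)>(\rho-s)p\}\big]+2sp.\tag{2.15}$$

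**PROOF.** Let $g_0(y)\propto(1+|y|^2)^{-(p+1)/2}$ be the multivariate Cauchy density. By Stirling's formula,

$$-\log g_0(y)=\frac p2\log\frac{2\pi e(1+|y|^2)}{p}+\frac12\log(1+|y|^2)+O(\log p).\tag{2.16}$$

Let $R\ge3+|\log2\pi s|$ be chosen below, and put $\rho'=\rho-s/2$. For each integer $a$ with $|a|\le Rp$, define $\ell_a$ by $v(\ell_a)=e^{a-\rho'p}$. The ratios $\ell_a/\sqrt p$ lie in a fixed compact subset of $(0,\infty)$. Take $\mathcal S$ from Theorem 2.1, with $\varepsilon=s/8$ and with $R$ enlarged there to allow these ratios.

Let $\mathcal Q$ consist of all functions

$$q=\frac12g_0+\frac1{6Rp}\sum_{|a|\le Rp}e^{-a-\varepsilon p}1_{S_a}.$$

Here each $S_a$ has volume at most $e^{a+\varepsilon p}$, and is the intersection of the ball $\{|y|\le R\sqrt p\}$ with a union of at most $e^{(\rho'+\varepsilon)p}$ members of $\mathcal S$.

For large $p$, we have $\log|\mathcal Q|\le e^{(\rho-s/4)p}$, which is exponentially smaller than $n$. Also $|\log(q/g_0)|=O(p)$ uniformly, and $\operatorname{Var}\log g_0(Y)=O(p^3)$. Hoeffding's maximal inequality now gives (2.14).

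For (2.15), take for $S_a$ the part inside the ball of the cover given by Theorem 2.1 for $(a,\ell_a)$. Consider a point $y$, and let $a=\lceil u(y)\rceil$. There are three cases.

(i) If $|a|\le Rp$ and $y\in S_a$, then $\log(g/q)(y)\le\varepsilon p+O(\log p)$.

(ii) If $|a|\le Rp$, $|y|\le R\sqrt p$ and $|\nabla u(y)|>\ell_a$, then $\Delta_s(y)>\rho'p-1>(\rho-s)p$. By (2.16),

$$\log(g/q)(y)\le p\log\xi(y)-\Delta_s(y)+O(\log p)\le p(\log\xi(y)-\rho)_++sp/2+O(\log p).$$

(iii) The remaining points have probability at most $2/R^2+o(1)$. Indeed, the exterior of the ball has probability at most $2/R^2$. The case $a<-Rp$ is impossible because $g\le(2\pi s)^{-p/2}$. Points of the ball with $a>Rp$ have probability at most $(2\pi eR^2)^{p/2}e^{1-Rp}$. The points left uncovered have probability at most $3Rp\,e^{1-\delta p}$.

At every point, $\log(g/q)(y)\le C_sp(1+|y|/\sqrt p)$, with $C_s$ independent of $R$. By the Cauchy–Schwarz inequality, case (iii) contributes at most $sp$ to $D(g\|q)$ once $R$ is large. Adding the three cases proves (2.15). □

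The bound on $p$ in Lemma 2.2 does not depend on $f$. The lemma therefore remains true for a sequence $s=s_p$ that tends to zero slowly enough, with $sp\to\infty$. Use such a sequence in (2.1). The resulting estimators do not depend on $\kappa$.

Put $b(f)=\min_{q\in\mathcal Q}\{-E\log q(Y)\}-H(f)$. By (2.14) and (2.4),

$$E|\hat H-H(f)-b(f)|\le1,\qquad E\,D(f\|\hat f)\le b(f)+2.\tag{2.17}$$

By (2.15) and (2.5), uniformly on $\mathcal F_p$,

$$0\le b(f)/p\le E\big[(\log\xi(Y)-\rho)_+1\{\Delta_s(Y)>(\rho-s)p\}\big]+o(1).\tag{2.18}$$

## 3. Estimation of the density

**THEOREM 3.1.** *Under Assumption* D, *with infima taken over all density estimators,*

$$\frac1p\inf_{\tilde f}\sup_{f\in\mathcal F_p}E\,D(f\|\tilde f)\to\Psi(\kappa,\rho),\qquad\frac1p\inf_{\tilde f}\sup_{f\in\mathcal G_p}E\,D(f\|\tilde f)\to(\log\kappa-\rho)_+.$$

*Both limits are attained by $\hat f$.*

**PROOF.** *Upper bounds.* Write $\xi=\xi(Y)$. By (2.5), $E|\nabla u(Y)|^2\le\kappa^2p$, so $E\xi\le\kappa+o(1)$. Also

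$$Y\cdot\nabla u(Y)=E\big[\,|Z|^2+s^{-1/2}X\cdot Z\mid Y\big].$$

The mean square distance of this variable from $p$ is at most $2p+p/s=o(p^2)$. Since $p\xi\ge Y\cdot\nabla u(Y)$, it follows that $E\max(\xi,1)\le\kappa+o(1)$.

The function $\Psi(\cdot,\rho)$ is the least concave majorant of $(\log t-\rho)_+$ on $[1,\infty)$. Its linear part is the tangent from $(1,0)$, which touches at $t_\rho$. So (2.18) and Jensen's inequality give

$$\sup_{\mathcal F_p}b(f)/p\le\Psi(\kappa,\rho)+o(1).\tag{3.1}$$

Under Assumption C, both $(|Y|-\sqrt p)_+$ and $(|\nabla u(Y)|-\kappa\sqrt p)_+$ have mean square $o(p)$. For the second, use (2.5) and Jensen's inequality. Thus $E(\xi-\kappa)_+\to0$, and

$$\sup_{\mathcal G_p}b(f)/p\le(\log\kappa-\rho)_++o(1).\tag{3.2}$$

The upper bounds follow from (2.17).

*Lower bounds.* Fix $t>e^\rho$ and $w\in(0,1]$ such that either $w<1$ and $1+w(t-1)<\kappa$, or $w=1$ and $t=\kappa$. The supremum of $w(\log t-\rho)$ over these choices is $\Psi(\kappa,\rho)$. Put

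$$s_1=1/\kappa,\qquad s_2=t/\kappa,\qquad s_3=1/(\kappa t),\qquad h_i=H(\gamma_{s_i}),$$

so that $h_2-h_3=p\log t$. For a law $P$ on the ball $\{|\theta|^2\le(s_2-s_3)p\}$ and a weight $w'$, consider

$$f=(1-w')\gamma_{s_1}+w'P*\gamma_{s_3}.\tag{3.3}$$

Its second moment is at most $p\{1+w'(t-1)\}/\kappa$. By convexity, its Fisher information is at most $p\kappa\{1+w'(t-1)\}$. So if $w<1$, then $f\in\mathcal F_p$ for all $w'$ near $w$.

If $w'=w=1$, then $f\in\mathcal G_p$ for large $p$. Indeed, the Gaussian Poincaré inequality and (2.5) bound the two expectations in Assumption C by $\kappa^{-2}$ and $\kappa^2$.

Let $\Pi$ be $\gamma_{s_2-s_3}$ conditioned on the ball. The ball has probability at least $1/2$, so $\Pi*\gamma_{s_3}\le2\gamma_{s_2}$. Consequently

$$H(\Pi*\gamma_{s_3})\ge h_2-O(\sqrt p).\tag{3.4}$$

On the other hand, if $P$ has $M$ atoms, then (2.3) gives

$$H(f)\le(1-w')h_1+w'(h_3+\log M)+\log2.\tag{3.5}$$

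Take $w'=w$, and let $P$ be the empirical law of $M=pn$ independent draws from $\Pi$. Under this prior, the average risk of any estimator is at least

$$H(X_{n+1}\mid X_1,\ldots,X_n)-EH(f).$$

Condition further on all the component labels and on the centres used by the first $n$ observations. With probability at least $w(1-1/p)$, the observation $X_{n+1}$ uses a new centre, and it then has law $\Pi*\gamma_{s_3}$. By (3.4), the conditional entropy is at least $(1-w)h_1+wh_2-o(p)$.

By (3.5), the risk is therefore at least $w(\log t-\rho)p-o(p)$. This proves the lower bound for $\mathcal F_p$. For $\mathcal G_p$, only the case $\log\kappa>\rho$ needs proof, and there take $w=1$ and $t=\kappa$. □

## 4. Estimation of the entropy and of the measure of dependence

**THEOREM 4.1.** *Under Assumption* D, *with infima taken over all estimators,*

$$\frac1p\inf_{\tilde H}\sup_{f\in\mathcal F_p}E|\tilde H-H(f)|\to\frac{\Psi(\kappa,\rho)}2,\qquad\frac1p\inf_{\tilde H}\sup_{f\in\mathcal G_p}E|\tilde H-H(f)|\to\frac{(\log\kappa-\rho)_+}2.$$

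*The same limits hold with $H(f)$ replaced by $\sum_jH(f_j)-H(f)$.*

**PROOF.** *Upper bounds.* Since $b(f)\ge0$, (2.17) and (3.1) show that $\hat H-p\Psi(\kappa,\rho)/2$ attains the first limit. By (3.2), $\hat H-p(\log\kappa-\rho)_+/2$ attains the second.

*Lower bounds.* Keep the notation of Section 3. The prior used there is not enough, since repeated visits to the same centre can reveal the number of centres. The numbers of repeats will be matched under two priors.

Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)\log t>\rho+\varepsilon$, and an integer $r$ with $2r\varepsilon>\rho$. Let $\Lambda_0$ put mass $1-\varepsilon$ at zero and spread mass $\varepsilon$ uniformly over $[1/2,1]$. Let $\Lambda_1$ be its $r$-point Gauss quadrature. Then $\Lambda_1$ is a law on finitely many points of the open interval $(0,1)$, and it has the same moments as $\Lambda_0$ up to order $2r-1$.

Put $\lambda=e^{-\varepsilon p}$ and $N=2n$. Under prior $i\in\{0,1\}$, let $\{(z_j,\theta_j)\}$ be a Poisson process with intensity $Nw(\lambda z)^{-1}\Lambda_i(dz)\Pi(d\theta)$ on $z>0$. Define

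$$\Theta=Nw\Lambda_i\{0\}\,\Pi+\sum_j\lambda z_j\delta_{\theta_j},\qquad F=N(1-w)\gamma_{s_1}+\Theta*\gamma_{s_3},$$

where $\delta_\theta$ is the point mass at $\theta$. Let $f=F/\int F\,d\mu$, defined arbitrarily if $F=0$.

The mass of $\Theta$ has mean $Nw$ and variance at most $N\lambda$. So with probability tending to one, $f$ has the form (3.3) with $w'=w+o(1)$, and with $w'=1$ if $w=1$. It then belongs to the relevant class.

Under prior 0, (2.3) and (3.4) give, with probability tending to one,

$$H(f)\ge H_0:=(1-w)h_1+w\{(1-\varepsilon)h_2+\varepsilon h_3\}-o(p).$$

Under prior 1, $\Theta$ is purely atomic, and its expected number of atoms is $O(N/\lambda)$. So (3.5) gives, with probability tending to one,

$$H(f)\le H_1:=(1-w)h_1+w\{h_3+(\rho+\varepsilon)p\}+o(p).$$

The $o(p)$ terms can be taken non-random.

Now observe a Poisson process with intensity $F$. Unconditionally, it is the union of a Poisson process with intensity $N(1-w)\gamma_{s_1}$ and of independent clusters. A cluster of size $k$ consists of $k$ independent $N(\theta,s_3I_p)$ points, with $\theta$ drawn from $\Pi$. The numbers of clusters of sizes $k=1,2,\ldots$ are independent Poisson variables with means

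$$m_{ik}=Nw\int\frac{e^{-\lambda z}(\lambda z)^{k-1}}{k!}\,\Lambda_i(dz).$$

The atom of $\Lambda_0$ at zero contributes to $k=1$ only.

Expand the exponential. All powers of $z$ below $2r$ have the same integral under both priors, and so

$$\sum_k|m_{0k}-m_{1k}|\le e^2N\lambda^{2r}\to0.$$

Hence the total variation distance between the two processes tends to zero. With probability tending to one there are at least $n$ points. Given $F$, a random choice of $n$ of them is a sample from $f$. So the total variation distance between the two laws of $(X_1,\ldots,X_n)$ also tends to zero.

Let $T$ be the projection of an arbitrary estimator onto $[H_1,H_0]$. On the events above, the error of the estimator is at least $H_0-T$ under prior 0, and at least $T-H_1$ under prior 1. Adding the two expectations shows that twice the maximum risk is at least

$$(1-o(1))(H_0-H_1)=w\{(1-\varepsilon)\log t-\rho-\varepsilon\}p-o(p).$$

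Let $\varepsilon\to0$, and choose $w$ and $t$ as in Section 3.

*The measure of dependence.* It is enough to estimate $\sum_jH(f_j)$ with mean error $o(p)$ uniformly on $\mathcal F_p$, for then the two minimax risks differ by $o(p)$.

Let $\hat g_j$ be the normal kernel estimate of $f_j$ with kernel variance $1/p$, and let $g_j=E\hat g_j$. Since $\sum_jJ(f_j)\le J(f)$, (2.5) gives $0\le\sum_j\{H(g_j)-H(f_j)\}\le\kappa^2/2$.

Separating one summand of $\hat g_j$ and applying Jensen's inequality to the others gives

$$H(g_j)-EH(\hat g_j)=E\,D(\hat g_j\|g_j)\le\int g_j\log\Big(1+\frac{\sqrt p}{ng_j}\Big)\le\frac{p^{1/4}}{\sqrt n}\int\sqrt{g_j}.$$

Here $(\int\sqrt{g_j})^2\le\pi\int(1+y^2)g_j$, so these terms sum to $o(1)$. Finally, by (2.3), changing one observation changes $H(\hat g_j)$ by at most $(1+\log n)/n$. Its standard deviation is therefore at most $(1+\log n)/\sqrt n$. Thus $\sum_jH(\hat g_j)$ has mean error $O(1)$. □

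On $\mathcal F_p$, the deficit (1.2) lies between $0$ and $p\log\kappa$. The estimators take advantage of a smaller deficit without knowing it.

**THEOREM 4.2.** *Under Assumption* D, *consider a sequence of densities $f\in\mathcal F_p$ with $\operatorname{Var}\log f(X)=o(p^2)$ and $\operatorname{Var}|\nabla\log f(X)|=o(p)$. If $\limsup\Delta(f)/p<\rho$, then $E|\hat H-H(f)|=o(p)$ and $E\,D(f\|\hat f)=o(p)$.*

**PROOF.** Put $V=u(Y)+\log f(X)$. By (2.5), $EV=o(p)$. Also $Ee^{-V}=E\{g(Y)/f(X)\}\le1$, so $EV_+\le EV+1=o(p)$. Therefore $u(Y)\le H(f)+o_P(p)$.

By (2.5) and Jensen's inequality, $E(|\nabla u(Y)|-J(f)^{1/2})_+^2=o(p)$. Moreover $J(f)\ge p$ by the Cramér–Rao inequality. Hence $\Delta_s(Y)\le\Delta(f)+o_P(p)$, and the event in (2.18) has probability tending to zero.

Since $E\xi(Y)$ is bounded, so is $E(\log\xi(Y))_+^2$. Thus $b(f)=o(p)$, and (2.17) completes the proof. □

The kernel method has no such threshold. Let $k$ be a probability density with the bandwidth absorbed into it. The resubstitution estimator studied by Joe (1989), without trimming, is

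$$\hat I=-n^{-1}\sum_i\log\bar f(X_i),\qquad\bar f(x)=n^{-1}\sum_jk(x-X_j).$$

**PROPOSITION 4.1.** *Under Assumption* D *there is $c=c(\kappa,\rho)>0$ such that, for large $p$ and every non-random $k$, we have $E|\hat I-H(f)|\ge cp$ for $f=\gamma_1$ or for $f=\gamma_{1/\kappa^2}$. Both densities lie in $\mathcal G_p$.*

**PROOF.** Membership of $\mathcal G_p$ follows from the Gaussian Poincaré inequality. Put $a=\log\{n/k(0)\}$, so that $\hat I\le a$. The two entropies differ by $p\log\kappa$. If $a$ is at most their average, the assertion holds at $\gamma_1$.

Otherwise take $f=\gamma_{\sigma^2}$ with $\sigma=1/\kappa$. Choose $r>0$ so small that $n(er^2)^{p/2}\to0$. With probability tending to one, no other observation lies within $r\sigma\sqrt p$ of $X_1$.

Let $k'$ be $k$ restricted to $\{|z|>r\sigma\sqrt p\}$, and let $S=\{|x|^2\le(1+r^2/2)\sigma^2p\}$. By Gaussian concentration, $P(X_1\in S)\to1$ and

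$$E\Big[1_S(X_1)\frac{k'(X_1-X_2)}{f(X_1)}\Big]=\int_Sf*k'\,d\mu\le e^{-c_1p}.$$

The term $e^{-a}/f(X_1)$ is also exponentially small with probability tending to one. Therefore $\log\{f(X_1)/\bar f(X_1)\}\ge c_2p$ with probability tending to one.

The negative part of this logarithm has mean at most $\log2+E(-a-\log f(X_1))_+=o(p)$. Its expectation is $E\hat I-H(f)$, and the assertion follows. □

## 5. Discussion

When spread and smoothness are controlled at typical points, the sample size needed for a small error per coordinate grows like $\kappa^p$. Here $\kappa^2$ is the product of the bounds on the second moment and the Fisher information per coordinate. Asking for more accuracy per coordinate does not raise the base beyond $\kappa$. The exponential cost comes from the number of separate pieces that the density may have, while the shape of each piece costs only a subexponential factor. The lower bounds use normal mixtures, so restricting the classes to analytic densities changes none of the limits.

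Under Assumptions A and B alone, a small part of the population can carry much of the variance and information. This is why $\Psi$ never vanishes. For large $\rho$, $\Psi(\kappa,\rho)\sim(\kappa-1)e^{-\rho-1}$, which is proportional to $n^{-1/p}$.

The results concern errors on the scale $p$, and no rate is obtained for the $o(p)$ terms. The search over $\mathcal Q$ is not a practical procedure. It remains open whether the same limits can be attained in time polynomial in $n$.

## REFERENCES

Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, Basel.

Austin, T. (2018). Measure concentration and the weak Pinsker property, *Publ. Math. IHÉS*, **128**, 1–119.

Balasubramanian, K., Chewi, S., Erdogdu, M. A., Salim, A. and Zhang, S. (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo, *Proc. 35th Conference on Learning Theory*.

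Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances, *Ann. Statist.*, **47**, 288–318.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density, *Ann. Statist.*, **23**, 11–29.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures, arXiv:2509.10355.

Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities, *IEEE Trans. Inform. Theory*, **37**, 1501–1518.

Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body, *Discrete Comput. Geom.*, **46**, 29–47.

Eldan, R., Lehec, J. and Shenfeld, Y. (2020). Stability of the logarithmic Sobolev inequality via the Föllmer process, *Ann. Inst. H. Poincaré Probab. Statist.*, **56**, 2253–2269.

Goldfeld, Z., Greenewald, K., Niles-Weed, J. and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation, *IEEE Trans. Inform. Theory*, **66**, 4368–4391.

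Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls, *Ann. Statist.*, **48**, 3228–3250.

Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density, *Ann. Inst. Statist. Math.*, **41**, 683–697.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces, *Israel J. Math.*, **55**, 257–266.

Laurent, B. (1996). Efficient estimation of integral functionals of a density, *Ann. Statist.*, **24**, 659–681.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Funct. Anal.*, **173**, 361–400.

Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem, *SIAM J. Comput.*, **39**, 813–842.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Trans. Inform. Theory*, **62**, 3702–3720.
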